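\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
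\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}

\title{Distributed Compressed Sensing from Sums and Majority Votes\\ of Gaussian One-Bit Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ unit vectors in $\R^n$ share a support of size $s\ge2$, and let each be measured by its own Gaussian one-bit sensor. If the bits are sent separately, a small mean Euclidean error $\eps$ requires at least order $s/\eps$ bits per signal. We show that superimposing the bits removes this barrier. For a fixed ensemble and $L\ge\max\{\ln(en/s),1/\eps\}$, a polynomial-time decoder reaches mean error $\eps$ with high probability from $\set O(s)$ noiseless sums of bits per signal, with no dependence on $\eps$. For odd $L\ge3$, it does so from $\set O(s/\sqrt\eps)$ majority votes per signal. Both counts are optimal up to constants for small $\eps$. With an extra factor $\ln(eL)$, both guarantees hold uniformly over all ensembles. For noiseless sums, a fixed ensemble and unrestricted computation, recovery with vanishing error as $L\to\infty$ has a sharp threshold at $2(s-1)L+2s\ln(n/s)/\ln L$ sums in total.
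\end{abstract}

\section{Introduction}\label{sec:intro}

How much must a network of simple sensors communicate before a receiver can reconstruct what they observe? In \emph{one-bit compressed sensing} \cite{BB}, a sensor observes an $s$-sparse unit vector $\x\in\R^n$ and reports $\sign(\A\x)$ for a matrix $\A\in\R^{m\times n}$. For Gaussian $\A$, normalized binary iterative hard-thresholding reaches Euclidean error $\eps$ from $s/\eps$ bits, up to logarithmic factors \cite{MM}; see also \cite{CY}. No fixed matrix achieves this uniformly with fewer than order $s/\eps$ bits, even if the support is known \cite{JLBB,ABK}. Faster decay can be obtained by changing the sensor, for instance through adaptive thresholds \cite{BFNPW} or non-monotone quantizers \cite{Bou}.

\emph{Distributed compressed sensing} \cite{Baron} concerns $L$ signals with a common support. Maly and Palzer \cite{MP} analyzed its one-bit version with independent Gaussian sensors. They identified the complexity parameter
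\begin{align}\label{eq:D}
D=s\bigl(L+\ln(en/s)\bigr)
\end{align}
and proved that one hard-thresholding step gives root mean square error $\eps$, uniformly over all ensembles, from $\set O(\eps^{-4}D)$ bits in total. The support thus has to be paid for only once. For $L\ge\ln(en/s)$, constant accuracy costs $\set O(s)$ bits per signal. The cost of higher accuracy is not shared in this way, since the lower bound $s/\eps$ applies to each sensor.

If wireless sensors transmit at the same time, the receiver observes the \emph{sum} of their messages \cite{NG}. Genzel and Jung \cite{GJ} studied such superimposed measurements of a single source seen through $L$ unknown non-linearities. Their group-Lasso estimates $L$ scaled copies of the source to root mean square error $\set O(\eps)$ from $\set O(\eps^{-2}D)$ sums \cite[Thm.\ 2.6]{GJ}. Maly and Palzer point out that the two settings differ: one has distinct signals and separate bits, the other one signal and a superposition. This leaves the question of what superposition does to distinct signals.

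\subsection{Contribution}

We keep the sensors of \cite{MP}. In each time slot, the receiver sees only the sum of the $L$ bits, or only the sign of this sum, which is their majority vote. For a fixed ensemble, $s\ge2$, a small mean error $\eps$ and $L\ge\max\{\ln(en/s),1/\eps\}$, our results give the following.
\begin{center}
\begin{tabular}{lc}
received symbol & number of symbols per signal\\ \hline
bit of a single sensor & at least of order $s/\eps$\\
majority vote ($L$ odd) & $\Theta(s/\sqrt\eps)$\\
noiseless sum & $\Theta(s)$
\end{tabular}
\end{center}
In a sufficiently large network, $\set O(s)$ symbols per signal therefore give any prescribed accuracy. A sum takes up to $L+1$ values. A vote is a single bit, so the second row improves on the first even when bits are counted. The sensors neither cooperate nor adapt. The saving is in received symbols; every sensor still measures in every slot.

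The upper bounds are attained in polynomial time. They extend to all $L$ (odd and at least $3$ for votes), to noisy sums and to adversarial corruptions, and they hold uniformly at the price of a logarithm (Theorem~\ref{thm:upper}). Theorem~\ref{thm:lower} gives the lower bounds. Theorem~\ref{thm:threshold} locates the exact information-theoretic threshold for noiseless sums as $L\to\infty$.

The majority model is also known as the \emph{tree committee machine}. For dense weights, replica calculations predict a generalization error inversely proportional to the number of examples per weight \cite{SH}. Our decoder provably attains this order for Gaussian inputs, with a constant independent of the number of hidden units (Remark~\ref{rem:upper}). The rigorous formulas and message passing guarantees of \cite{Aubin} concern a fixed number of hidden units with shared inputs, in a high-dimensional limit. Majority votes also appear in \cite{MVCS}, where the aim is an aggregate of the signals.

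Several tools come from earlier work. The basic iteration is binary iterative hard-thresholding \cite{JLBB}, and the thresholding estimate follows \cite{Fou,MP}. Restricting to measurements near the current hyperplane is the localization technique for learning halfspaces \cite{ABL}. We choose the amount of localization by a rule of Lepski type \cite{Lep}, prove concentration by the method of mixtures \cite{PKL}, and round the iterates so that data can be reused, as in description length arguments \cite{Dwork}. The main task here is to localize $L$ interfering sensors at once, with unknown and unequal errors, without losing a logarithm.

\subsection{Outline}

Section~\ref{sec:setup} describes the two models and the decoder. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$ and $\sign(0)=1$. A matrix $\Z\in\R^{n\times L}$ has columns $\z_l$, and $\supp(\Z)$ is the set of its non-zero rows. As in \cite{MP}, $\|\Z\|_{2,1}=\sum_l\|\z_l\|_2$. For $\set T\subset[n]$, the matrix $\Z_{\set T}$ is $\Z$ with the rows outside $\set T$ set to zero. The first unit vector is $\e_1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. Running times refer to arithmetic with real numbers.

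\section{Problem Setup}\label{sec:setup}

Throughout, $2\le s\le n$. The unknown ensemble $\X$ belongs to
\[
\set X_{s,L}=\bigl\{\Z\in\R^{n\times L}: |\supp(\Z)|\le s,\ \|\z_l\|_2=1\text{ for all }l\in[L]\bigr\},
\]
and the \emph{mean error} of an estimate is $\err(\hat\X)=\|\hat\X-\X\|_{2,1}/L$. Sensor $l$ has a matrix $\A^{(l)}\in\R^{m\times n}$ with rows $\ba_i^{(l)}$. All entries are independent standard Gaussians and are known to the decoder. Put
\[
S_i(\Z)=\sum_{l=1}^L\sign\ip{\ba_i^{(l)}}{\z_l},\qquad i\in[m].
\]
The decoder receives $m$ symbols in total, that is, $m/L$ per signal:
\begin{align*}
\text{sum model:}\quad & y_i=S_i(\X)+\xi_i,\\
\text{majority model:}\quad & y_i=\sign S_i(\X).
\end{align*}
The $\xi_i\sim\set N(0,\sigma^2)$ are independent of each other and of the matrices, and $\sigma\ge0$ is known. In the majority model we assume that $L\ge3$ is odd and set $\sigma=0$. The price of accuracy $\eps$ will be
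\begin{align}\label{eq:F}
F(\eps)=1+\frac{1+\sigma^2}{L\eps}\quad\text{(sum)},\qquad
F(\eps)=\frac1{\sqrt\eps}+\frac1{\eps\sqrt L}\quad\text{(majority)}.
\end{align}
A \emph{$k$-corruption} of $\y$ is any vector that differs from $\y$ in at most $k$ entries. In the majority model its entries must lie in $\{-1,1\}$.

The decoder works at scales $\rho=1,\frac12,\frac14,\dots$. It uses $\kappa=1/2000$ and an absolute constant $K\ge4$, which is fixed in Section~\ref{sec:residuals}. At scale $\rho$, let
\[
t=L\rho,\qquad \tau=K\sqrt{1+\sigma^2+t},\qquad \set B_\rho=\{\rho,2\rho,4\rho,\dots,1\}.
\]
Given an estimate $\Z$ with unit columns, define \emph{residuals} $R_i$, indicators $\chi_i$ and a number $\Gamma$ by
\begin{align*}
\text{sum:}\quad & R_i=\clip_\tau\bigl(y_i-S_i(\Z)\bigr), && \chi_i=1, && \Gamma=\tau,\\
\text{majority:}\quad & R_i=\lambda\bigl(y_i-\sign S_i(\Z)\bigr)\psi\bigl(S_i(\Z)/\tau\bigr), && \chi_i=\ind{|S_i(\Z)|\le2\tau}, && \Gamma=2\lambda.
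\end{align*}
Here $\clip_\tau$ is the projection onto $[-\tau,\tau]$, $\psi(u)=\min\{1,(2-|u|)_+\}$, and $\lambda=2^{L-1}/\binom{L-1}{(L-1)/2}\asymp\sqrt L$. We always have $|R_i|\le\Gamma\chi_i$, also for corrupted data. For deterministic $\Z$, the number $p=\E\chi_i$ does not depend on $\Z$.

For $\beta\in(0,1]$, let $[-r_\beta,r_\beta]$ have standard Gaussian measure $\beta$, with $r_1=\infty$. Note that $r_\beta\ge\sqrt{\pi/2}\,\beta$. The \emph{window} $w_{il}(\beta)=\ind{|\ip{\ba_i^{(l)}}{\z_l}|\le r_\beta}$ selects the measurements whose predicted sign is least certain. We set
\begin{align*}
\G_l(\beta)&=\frac{\sqrt{\pi/2}}m\sum_{i=1}^mR_i\,w_{il}(\beta)\,\ba_i^{(l)},\\
\hat\vartheta_l(\beta)&=-\frac1m\sum_{i=1}^mR_i\,w_{il}(\beta)\sign\ip{\ba_i^{(l)}}{\z_l},\qquad
\omega_l(\beta)=\beta+\frac1{mp}\sum_{i=1}^m\chi_i\,w_{il}(\beta).
\end{align*}
The vector $\G_l(\beta)$ estimates $\x_l-\z_l$. A narrow window suppresses the interference of the other sensors, but it causes a bias unless $\beta$ is well above $\|\x_l-\z_l\|_2$. The statistic $\hat\vartheta_l(\beta)$ tests for this. In Algorithm~\ref{alg}, $\operatorname{normalize}(\cdot)$ rescales each non-zero column to unit norm and replaces each zero column by $\e_1$.

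\begin{algorithm}[t]
\caption{Windowed hard-thresholding}\label{alg}
\begin{algorithmic}[1]
\Require $\y$, $\A^{(1)},\dots,\A^{(L)}$, $s$, $\sigma$, $\eps$
\State $\W\gets\mathbf 0$, $\rho\gets1$
\While{$\rho>\eps/4$}
\State $\Z\gets\operatorname{normalize}(\W)$; compute the residuals at scale $\rho$
\State $\beta_l\gets$ the largest $\beta\in\set B_\rho$ with $\hat\vartheta_l(\beta)\ge\kappa\beta$, or $\rho$ if there is none \quad $(l\in[L])$\label{st:window}
\State $\G\gets(\G_1(\beta_1),\dots,\G_L(\beta_L))$
\State $\hat{\set T}\gets$ the $\min\{4s,n\}$ indices $j$ with largest $\sum_lG_{jl}^2/\omega_l(\beta_l)$; \ $\tilde\Z\gets\Z+\G_{\hat{\set T}}$
\State minimize $\|\tilde\Z-\operatorname{diag}(\bv)\tilde\Z\|_{2,1}$ over $\bv\in[0,1]^n$, $\sum_jv_j\le s$, to within $\kappa L\rho$\label{st:prune}
\State $\set J\gets\{j:v_j\ge1/2\}$; \ $\W\gets\tilde\Z_{\set J}$ rounded entrywise to multiples of $\rho/(4\sqrt s)$
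\State $\rho\gets\rho/2$
\EndWhile
\State \Return $\hat\X=\operatorname{normalize}(\W)$
\end{algorithmic}
\end{algorithm}

There are $\set O(\ln(e/\eps))$ rounds. Each consists of matrix-vector products, sorting and one second-order cone program, so the algorithm runs in polynomial time.

\section{Main Results}\label{sec:main}

We first show that one round halves the error. Let $\set G_\rho(\X)$ be the set of all $\W\in\R^{n\times L}$ whose entries are integer multiples of $\rho/(2\sqrt s)$ and which satisfy
\[
|\supp(\W)|\le2s,\qquad \|\W-\X\|_{2,1}\le L\rho.
\]

\begin{lemma}[Contraction]\label{lem:contraction}
In either model, fix $\X\in\set X_{s,L}$ and a scale $\rho$. Let $m\ge CF(\rho)D$ and $k\ln(e+\sigma^2)\le cm/F(\rho)$. With probability at least $1-e^{-cm/F(\rho)}$, and for every $k$-corruption of $\y$, the round at scale $\rho$ maps all of $\set G_\rho(\X)$ into $\set G_{\rho/2}(\X)$.
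\end{lemma}

Iterating the lemma gives our main result.

\begin{theorem}[Recovery]\label{thm:upper}
In either model, let $\eps\in(0,1]$, $F=F(\eps)$ and $k\ln(e+\sigma^2)\le cm/F$.
\begin{enumerate}
\item[(a)] Fix $\X\in\set X_{s,L}$ and assume
\[
m\ge CFs\bigl(L+\ln(en/s)\bigr).
\]
With probability at least $1-e^{-cm/F}$, Algorithm~\ref{alg} achieves $\err(\hat\X)\le\eps$ on every $k$-corruption of $\y$.
\item[(b)] Assume
\[
m\ge CFs\bigl(L\ln(eLF)+\ln(en/s)\bigr).
\]
With probability at least $1-e^{-cm/F}$ over one draw of the matrices and the noise, the same conclusion holds for all $\X\in\set X_{s,L}$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:upper}
$(i)$ For $m\ge CD$ and the appropriate choice of $\eps$, part (a) gives
\[
\err(\hat\X)\lesssim\frac{(1+\sigma^2)D}{mL}\quad\text{(sum)},\qquad
\err(\hat\X)\lesssim\Bigl(\frac Dm\Bigr)^2+\frac D{m\sqrt L}\quad\text{(majority)}.
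\]
For $\sigma=0$, a total of $\set O(D)$ sums yields mean error $1/L$, even if a small constant fraction of them is corrupted. For the same number of received symbols, the guarantees of \cite{MP,GJ} give constant error.

$(ii)$ Those two papers use the root mean square error, which is a stronger criterion. For unit columns it is at most $\sqrt{2\err(\hat\X)}$. Hence $\set O(D)$ noiseless sums also give root mean square error $\set O(L^{-1/2})$. Our optimality statements concern the mean error only.

$(iii)$ In the majority model, an estimate with unit columns and mean error at most $\eps$ predicts a fresh vote wrongly with probability $\lesssim1/F(\eps)$; see Section~\ref{sec:upper}. For $m\ge CD$, the prediction error is therefore $\set O(D/m)$. When $s=n$ this is $\set O(nL/m)$, the order predicted in \cite{SH}.
\end{remark}

The next theorem applies to all decoders, including randomized and inefficient ones.

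\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\eps\le c$. Suppose that, for each fixed $\X\in\set X_{s,L}$, a decoder achieves $\err(\hat\X)\le\eps$ with probability at least $1-c$.
\begin{enumerate}
\item[(a)] If it receives all $mL$ bits $\sign\ip{\ba_i^{(l)}}{\x_l}$, then $mL\gtrsim D/\eps$.
\item[(b)] In the sum model, $m\gtrsim sL+(1+\sigma^2)D/(L\eps)$.
\item[(c)] In the majority model, $m\gtrsim F(\eps)D$.
\end{enumerate}
\end{theorem}

For $\eps\le c$, Theorem~\ref{thm:upper}(a) is thus optimal up to constants in the majority model. It is optimal in the sum model whenever $L\ge\ln(en/s)$ or $\eps\le(1+\sigma^2)/L$. Moreover, for $\sigma=0$ and $\eps\le\min\{c,1/L\}$ it matches the bound in (a). In that range, replacing the $L$ bits of each slot by their sum changes the required number of slots by at most a constant factor.

For noiseless sums we can also determine the leading constant.

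\begin{theorem}[Sharp threshold]\label{thm:threshold}
Consider the sum model with $\sigma=0$ and put
\[
m^*=2(s-1)L+\frac{2s\ln(n/s)}{\ln L}.
\]
For every $\delta\in(0,1/2]$ there are $L_0\ge2$ and $\eps_0>0$, depending only on $\delta$, such that the following holds for all $L\ge L_0$ and $2\le s\le n$.
\begin{enumerate}
\item[(a)] If $m\ge(1+\delta)m^*$, an exhaustive search achieves $\err(\hat\X)\le L^{-\delta/4}$ with probability at least $1-C/L$ for each fixed $\X\in\set X_{s,L}$.
\item[(b)] If $m\le(1-\delta)m^*$, then for every decoder there is $\X\in\set X_{s,L}$ with $\P[\err(\hat\X)\le\eps_0]\le2e^{-L/2}$.
\end{enumerate}
\end{theorem}

Each of the $(s-1)L$ continuous degrees of freedom costs two sums. The support is learned at $\frac12\ln L$ nats per sum, a rate familiar from coin weighing \cite{ER}.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:basic} and~\ref{sec:residuals} prepare the proof of Lemma~\ref{lem:contraction}, which is given in Section~\ref{sec:contraction}. The three theorems follow. When we consider a single time slot, we drop the index $i$. For deterministic $\X,\Z$ with unit columns, we then write
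\[
g_l=\ip{\ba^{(l)}}{\z_l},\quad b_l=\sign g_l,\quad \Delta_l=\sign\ip{\ba^{(l)}}{\x_l}-b_l,\quad d_l=\|\x_l-\z_l\|_2.
\]

\subsection{Properties of the Grid and of the Windows}\label{sec:basic}

The mesh of the grid shrinks together with the error. This keeps the number of possible iterates bounded independently of the scale.

\begin{lemma}\label{lem:grid}
We have $|\set G_\rho(\X)|\le e^{CD}$.
\end{lemma}

\begin{proof}
Put $s'=\min\{2s,n\}$. There are at most $(en/s)^{2s}$ choices for a set of $s'$ rows containing $\supp(\W)$. The positive integers $k_l=\lfloor\|\mathbf w_l-\x_l\|_2/\rho\rfloor+1$ sum to at most $2L$, so they can be chosen in at most $\binom{2L}L\le4^L$ ways. Given these data, $\mathbf w_l$ is a lattice point in an $s'$-dimensional ball of radius $k_l\rho$. The disjoint cubes of side $\rho/(2\sqrt s)$ around such points lie in a ball of radius $2k_l\rho$. Comparing volumes leaves at most $(Ck_l)^{2s}$ points. Finally, $\prod_lk_l\le2^L$ by the inequality of arithmetic and geometric means.
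\end{proof}

\begin{lemma}\label{lem:window}
Let $\beta\in(0,1]$, $w_l=\ind{|g_l|\le r_\beta}$ and $\vartheta_l(\beta)=-\E[\Delta_lw_lb_l]$.
\begin{enumerate}
\item[(i)] The event $\{\Delta_l\ne0\}$ is independent of $b_l$, and its probability lies in $[d_l/\pi,d_l/2]$.
\item[(ii)] $\frac14\min\{d_l,\beta\}\le\vartheta_l(\beta)\le d_l$.
\item[(iii)] $\bigl\|\sqrt{\pi/2}\,\E[\Delta_lw_l\ba^{(l)}]-(\x_l-\z_l)\bigr\|_2\le2d_l\min\{1,d_l/\beta\}\ind{\beta<1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $l$. Let $\ba'$ be the projection of $\ba$ onto a plane containing $\x$ and $\z$. Its length and direction are independent. The event $\Delta\ne0$ says that $\ba'$ lies in one of two opposite sectors adjacent to the line $g=0$. Their opening is the angle between $\x$ and $\z$, which lies in $[d,\pi d/2]$. The map $\ba\mapsto-\ba$ preserves the event and flips $b$. This proves (i).

We have $\vartheta(\beta)=2\P[\Delta\ne0,\,w=1]\le d$. For the lower bound, keep only the parts of the sectors with $\|\ba'\|_2\le1$ and with angle at most $\min\{d,\beta\}$ to the line $g=0$. There $|g|\le\beta\le r_\beta$. These parts have probability $(1-e^{-1/2})\min\{d,\beta\}/\pi\ge\min\{d,\beta\}/8$, which proves (ii).

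Since $\sqrt{\pi/2}\,\E[\Delta\ba]=\x-\z$, the left side of (iii) equals $\sqrt{\pi/2}\,\|\E[\Delta(1-w)\ba']\|_2$. It vanishes for $\beta=1$. On $\{\Delta\ne0\}$ we have $|g|\le|\ip{\ba}{\x-\z}|\le d\|\ba'\|_2$. Therefore
\[
\|\E[\Delta(1-w)\ba']\|_2\le d\,\E\bigl[\|\ba'\|_2\ind{d\|\ba'\|_2>r_\beta}\bigr]\le d\min\bigl\{\sqrt{\pi/2},\,2d/r_\beta\bigr\},
\]
and (iii) follows from $r_\beta\ge\sqrt{\pi/2}\,\beta$.
\end{proof}

\subsection{Properties of the Residuals}\label{sec:residuals}

Let $U=b_1+\dots+b_M$ be a sum of $M\ge2$ independent uniform signs. The usual estimates for binomial coefficients give $\max_u\P[U=u]\lesssim M^{-1/2}$, as well as $\P[|U|\le v]\asymp\min\{1,v/\sqrt M\}$ for $v\ge1$. Summing over the values of $U$ yields, for $v>0$,
\begin{align}\label{eq:smallball}
\E\min\Bigl\{1,\frac v{U^2}\Bigr\}\lesssim\frac{\ind{M\text{ even}}+\min\{v,\sqrt v\}}{\sqrt M}.
\end{align}
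For $j\ne j'$, exchangeability gives $\E[b_jb_{j'}\mid U]=(U^2-M)/(M(M-1))\le U^2/M^2$. So if $I_1,\dots,I_M\ge0$ are independent of each other and of the signs, then
\begin{align}\label{eq:second}
\E\Bigl[\Bigl(\sum_jb_jI_j\Bigr)^2\Bigm|U\Bigr]\le\sum_j\E I_j^2+\frac{U^2}{M^2}\Bigl(\sum_j\E I_j\Bigr)^2.
\end{align}

In the sum model, $p=1$ and $tF(\rho)=1+\sigma^2+t$. In the majority model, $p\asymp\min\{1,\tau/\sqrt L\}\gtrsim\sqrt{(1+t)/L}$ and $tF(\rho)=\sqrt L(1+\sqrt t)$. In both cases,
\begin{align}\label{eq:relations}
\Gamma p\lesssim\tau,\qquad \Gamma^2p\lesssim K^2tF(\rho),\qquad p\min\{1,t\}\gtrsim1/F(\rho).
\end{align}

The next lemma shows that, on average, the common residual tells each sensor its own sign error.

\begin{lemma}\label{lem:residual}
Let $\|\Z-\X\|_{2,1}\le2t$. For uncorrupted data and every $l\in[L]$, almost surely
\[
\bigl|\E[R\mid\ba^{(l)}]-\Delta_l\bigr|\le C/K.
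\]
\end{lemma}

\begin{proof}
Put $I_j=\ind{\Delta_j\ne0}$, $U=\sum_{j\ne l}b_j$ and $N=\sum_{j\ne l}\Delta_j=-2\sum_{j\ne l}b_jI_j$. The pair $(U,N)$ is independent of $\ba^{(l)}$ and has the same law as $(-U,-N)$. Lemma~\ref{lem:window}(i) gives $\sum_j\E I_j\le t$.

In the sum model, $N'=N+\xi$ is symmetric with variance at most $4t+\sigma^2$. Thus $\E\clip_\tau(N')=0$. The difference $\clip_\tau(N'+\Delta_l)-\clip_\tau(N')-\Delta_l$ has modulus at most $2$ and vanishes if $|N'|\le\tau-2$. As $\tau\ge4$, Chebyshev's inequality bounds its conditional mean by $32/K^2$ in modulus.

In the majority model, $U$ and $U+N$ are even. Hence $y\ne\sign S(\Z)$ implies $|N|\ge|U|$. By \eqref{eq:second}, $\E[N^2\mid U]\le4t+9\rho^2U^2$. Chebyshev's inequality and \eqref{eq:smallball} give
\[
\P[|N|\ge|U|]\le\E\min\{1,4t/U^2\}+9\rho^2\lesssim\sqrt{(1+t)/L}.
\]
Replacing $\psi(S(\Z)/\tau)$ by $\psi(U/\tau)$ therefore changes $\E[R\mid\ba^{(l)}]$ by at most $2\lambda\tau^{-1}\P[|N|\ge|U|]\lesssim1/K$. By symmetry, only ties contribute after this replacement. Since $\P[U=0]=\P[U+N=0]=1/\lambda$, we obtain
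\begin{align*}
\lambda\,\E[\sign(U+b_l)\,\psi(U/\tau)\mid\ba^{(l)}]&=b_l,\\
\lambda\,\E[y\,\psi(U/\tau)\mid\ba^{(l)}]&=(b_l+\Delta_l)\,\E[\psi(N/\tau)\mid U+N=0].
\end{align*}
With the roles of $\X$ and $\Z$ exchanged, \eqref{eq:second} gives $\E[N^2\mid U+N=0]\le4t$. The last conditional expectation thus lies in $[1-4/K^2,1]$. Subtracting the two lines finishes the proof.
\end{proof}

From now on, $\eta=\kappa^2$, and $K\ge4$ is an absolute constant for which the bound in Lemma~\ref{lem:residual} is at most $\eta$.

\subsection{Proof of Lemma \ref{lem:contraction}}\label{sec:contraction}

We begin with deterministic $\Z$, $(\beta_l)\in\set B_\rho^L$ and $\set T\subset[n]$. Write $w_l=w_l(\beta_l)$, $\omega_l=\omega_l(\beta_l)$ and
\[
B=\sum_l\beta_l\ge t,\qquad \Omega=\sum_l\omega_l,\qquad \bphi_l=w_l\bigl(\sqrt{\pi/2}\,\ba^{(l)},-b_l\bigr)\in\R^{n+1}.
\]
Then $(\G_l(\beta_l),\hat\vartheta_l(\beta_l))=\frac1m\sum_iR_i\bphi_{il}$. Let $\bzeta_l$ be the restriction of
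\[
\frac1m\sum_{i=1}^mR_i\bphi_{il}-\E[R\bphi_l]
\]
to the coordinates in $\set T\cup\{n+1\}$. Here the $R_i$ may come from corrupted data, whereas expectations always refer to uncorrupted data.

\begin{lemma}\label{lem:concentration}
Let $h>0$ and $\gamma\in(0,1]$. With probability at least $1-e^{-h}$, every $k$-corruption satisfies
\[
\sum_l\frac{\|\bzeta_l\|_2^2}{\omega_l}\lesssim\frac{\Gamma^2p}m\Bigl(h+(|\set T|+1)\frac\Omega\rho+k\ln\frac1\gamma+\gamma mp\min\{1,B\}\Bigr).
\]
\end{lemma}

\begin{proof}
For $\bu_1,\dots,\bu_L\in\R^{n+1}$, put $f=\sum_l\ip{\bphi_l}{\bu_l}$ and $v=\sum_lw_l\|\bu_l\|_2^2$. Let $\set F$ be generated by $\chi,w_1,\dots,w_L$. The vector $\bb=(b_l)$ determines $\chi$ and is independent of the windows.

\emph{Step 1.} We claim that, for an absolute constant $C_0$,
\begin{align}\label{eq:subg}
\E[e^f\mid\set F]\le e^{C_0v}\qquad\text{on }\{\chi=1\}.
\end{align}
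Given $\bb$ and the windows, the $\bphi_l$ are independent. If $w_l=1$, then $\ba^{(l)}$ is the sum of $b_l|g_l|\z_l$ and an independent standard Gaussian vector in $\z_l^\perp$. Conditioning on $|g_l|\le r_{\beta_l}$ only decreases the tails of $|g_l|$. So $\bphi_l$ is sub-Gaussian with an absolute constant, and its mean is $b_l$ times a fixed vector of norm at most $2$. The conditional expectation of $e^f$ is therefore at most $\exp(\ip{\balpha}{\bb}+Cv)$, where $\balpha$ depends only on the windows and $\|\balpha\|_2^2\le4v$.

It remains to check that $\E[e^{\ip{\balpha}{\bb}}\mid\chi=1]\le e^{2\|\balpha\|_2^2}$ for fixed $\balpha$. This is clear in the sum model. In the majority model, condition on $S=\sum_lb_l$. Then $\bb$ is a uniformly permuted vector and hence negatively associated \cite{JP}. In particular, for non-negative functions of distinct coordinates that are all increasing or all decreasing, the mean of the product is at most the product of the means. Separate the positive and negative entries of $\balpha$ by the Cauchy--Schwarz inequality, and apply Hoeffding's lemma to each $b_l-S/L$. With $\bar\alpha=\frac1L\sum_l\alpha_l$, this gives
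\[
\E[e^{\ip{\balpha}{\bb}}\mid S]\le\exp\bigl(\bar\alpha S+\|\balpha\|_2^2\bigr).
\]
Finally, $\E[e^{\bar\alpha S}\mid\chi=1]=\E[\cosh(\bar\alpha S)\mid|S|\le2\tau]\le\E\cosh(\bar\alpha S)\le e^{\|\balpha\|_2^2/2}$. This proves \eqref{eq:subg}.

\emph{Step 2.} In this step $R$ is the uncorrupted residual. Let $V=C_0\Gamma^2\chi v$ and $\mu=\E[Rf\mid\set F]$. Applying \eqref{eq:subg} to multiples of $(\bu_l)$ gives $\E[\cosh(\Gamma\chi f)\mid\set F]\le e^V$ and $|\mu|\le\sqrt{2V}$. From $e^x\le x+2\cosh x-1$ and $|R|\le\Gamma\chi$ we get $\E[e^{Rf}\mid\set F]\le\mu+2e^V-1\le\mu+e^{2V}$. Hence
\[
\E[e^{Rf-2V}\mid\set F]\le1+\mu+|\mu|\min\{1,2V\}\le1+\mu+2V.
\]
Let $J=\chi\max_lw_l$, so that $\E J\le p\min\{1,B\}$, and define
\[
\Xi=e^{-2V}\bigl(e^{Rf}+2\gamma J\cosh(\Gamma\chi f)\bigr).
\]
Then $\E\Xi\le\exp(\E[Rf]+2\E V+2\gamma p\min\{1,B\})$ and $e^{Rf-2V}\le\Xi$. Moreover, $e^{R'f-2V}\le\Xi/\gamma$ for every $R'$ with $|R'|\le\Gamma\chi$. For $J=1$ this follows from the second summand, and for $J=0$ we have $R'f=Rf=0$.

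\emph{Step 3.} Restrict the $\bu_l$ to $\set T\cup\{n+1\}$ and put $\nu=2C_0\Gamma^2p$. By the definition of $\omega_l$,
\[
2\sum_iV_i+2m\E V=m\nu\sum_l\omega_l\|\bu_l\|_2^2.
\]
Multiplying the bounds of Step 2 over the slots shows, for all $k$-corruptions, that
\[
\exp\Bigl(m\sum_l\bigl(\ip{\bzeta_l}{\bu_l}-\nu\omega_l\|\bu_l\|_2^2\bigr)\Bigr)\le\gamma^{-k}e^{2\gamma mp\min\{1,B\}}\prod_{i=1}^m\frac{\Xi_i}{\E\Xi}.
\]
Integrate against the Gaussian probability density proportional to $\exp(-m\nu\rho\sum_l\|\bu_l\|_2^2)$. The integral of the last product has mean one and does not depend on the corruption. By Markov's inequality, it is at most $e^h$ with probability at least $1-e^{-h}$. The integral of the left side is
\[
\prod_l\Bigl(1+\frac{\omega_l}\rho\Bigr)^{-(|\set T|+1)/2}\exp\Bigl(\frac{m\|\bzeta_l\|_2^2}{4\nu(\omega_l+\rho)}\Bigr).
\]
The claim follows by taking logarithms and using $\omega_l\ge\rho$ and $\ln(1+x)\le x$.
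\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contraction}]
\emph{Step 1: the good event.} We show that, with the stated probability,
\begin{align}\label{eq:event}
\Omega\le6B\qquad\text{and}\qquad\sum_l\frac{\|\bzeta_l\|_2^2}{\omega_l}\le\eta^2B
\end{align}
for all $\Z=\operatorname{normalize}(\W)$ with $\W\in\set G_\rho(\X)$, all $(\beta_l)\in\set B_\rho^L$, all $|\set T|\le8s$ and all $k$-corruptions.

Let $c_1$ be a small absolute constant, and put
\[
h_0=\frac{c_1m}{F(\rho)},\qquad h=h_0+\frac B\rho,\qquad\gamma=\frac{c_1}{2+\sigma^2}.
\]
We choose the constants of the lemma after $c_1$, so that $h_0/D$ is as large as needed and $k\ln(1/\gamma)\le h_0$. Since $B/\rho=LB/t$ and $B\ge t$, we have $h\le2h_0B/t$. For small $c_1$, \eqref{eq:relations} gives $mp\ge3h_0$ and $mpt\ge2h_0$. In particular, $h\le mpB$.

For fixed $\Z$, Chernoff's bound gives $\sum_i\chi_i\le2mp$ except with probability $e^{-mp/3}\le e^{-h_0}$. Given such $\chi_i$, the $w_{il}$ are independent, so the conditional mean of $\exp(\sum_{i,l}\chi_iw_{il})$ is at most $e^{4mpB}$. Thus $\sum_{i,l}\chi_iw_{il}\le5mpB$, that is, $\Omega\le6B$, except with probability $e^{-h}$. Outside a further event of probability $e^{-h}$, Lemma~\ref{lem:concentration} and \eqref{eq:relations} give
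\[
\sum_l\frac{\|\bzeta_l\|_2^2}{\omega_l}\lesssim\frac{K^2tF(\rho)}m\cdot\frac{h_0B}t+\gamma\tau^2\min\{1,B\}\le2K^2c_1B.
\]
Here we used $(|\set T|+1)\Omega/\rho\lesssim sLB/t\le h_0B/t$ and $(1+\sigma^2+t)\min\{1,B\}\le(2+\sigma^2)B$. For small $c_1$ this yields \eqref{eq:event}.

By Lemma~\ref{lem:grid}, there are at most $e^{CD}$ pairs $(\W,\set T)$. The sum of $e^{-B/\rho}$ over $\set B_\rho^L$ is at most $(\sum_{j\ge0}e^{-2^j})^L\le1$. The total failure probability is therefore at most $3e^{CD-h_0}\le e^{-h_0/2}$.

The rest of the argument is deterministic. Fix $\W\in\set G_\rho(\X)$ and a $k$-corruption. Normalization at most doubles the distance to a unit vector, so $\sum_ld_l\le2t$. Also, $|\supp(\Z)|\le2s+1$.

\emph{Step 2: the chosen windows.} By \eqref{eq:event} and the Cauchy--Schwarz inequality, $\sum_l\|\bzeta_l\|_2\le3\eta B$. By Lemma~\ref{lem:residual}, the last coordinate of $\E[R\bphi_l]$ differs from $\vartheta_l(\beta_l)$ by at most $\eta\beta_l$. Therefore
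\begin{align}\label{eq:test}
\sum_l|\hat\vartheta_l(\beta_l)-\vartheta_l(\beta_l)|\le4\eta\sum_l\beta_l\qquad\text{for all }(\beta_l)\in\set B_\rho^L.
\end{align}
From now on, $(\beta_l)$ is the choice made in line~\ref{st:window}. For each $l$, either $\beta_l=\rho$ or $\kappa\beta_l\le\hat\vartheta_l(\beta_l)$. Lemma~\ref{lem:window}(ii) and \eqref{eq:test} give $\kappa B\le\kappa t+2t+4\eta B$. Hence
\begin{align}\label{eq:B}
B\le3t/\kappa.
\end{align}

Call $l$ \emph{bad} if $\beta_l<1$ and $d_l>16\kappa\beta_l$. For bad $l$, let $\beta_l'$ be the largest element of $\set B_\rho$ not exceeding $d_l/(8\kappa)$. For all other $l$, put $\beta_l'=\rho$. If $l$ is bad, then $\beta_l'\ge2\beta_l$, so $\hat\vartheta_l(\beta_l')<\kappa\beta_l'$ by the choice of $\beta_l$. On the other hand, $\vartheta_l(\beta_l')\ge2\kappa\beta_l'$ by Lemma~\ref{lem:window}(ii). With $B'=\sum_{l\text{ bad}}\beta_l'$, inequality \eqref{eq:test} for $(\beta_l')$ gives $\kappa B'\le4\eta(B'+t)$, so $B'\le5\kappa t$. For bad $l$ we also have $\beta_l'\ge\min\{1,d_l/(16\kappa)\}\ge d_l/2$. Consequently,
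\begin{align}\label{eq:bad}
\sum_{l\text{ bad}}d_l\le10\kappa t.
\end{align}

\emph{Step 3: the update.} Let $\bar\G$ have columns $\sqrt{\pi/2}\,\E[Rw_l\ba^{(l)}]$, where $\Z$ and $(\beta_l)$ are held fixed in the expectation. The $l$-th column lies in the span of $\x_l$ and $\z_l$, because the component of $\ba^{(l)}$ orthogonal to this span is centered and independent of $Rw_l$. Thus $|\supp(\bar\G)|\le4s$.

For unit $\bu$ we have $\E[w_l|\ip{\ba^{(l)}}{\bu}|]\le\beta_l$. By Lemma~\ref{lem:residual}, replacing $R$ by $\Delta_l$ therefore changes the $l$-th column by at most $2\eta\beta_l$. The bias in Lemma~\ref{lem:window}(iii) is at most $2d_l$ for bad $l$ and at most $32\kappa d_l$ otherwise. With \eqref{eq:B} and \eqref{eq:bad},
\[
\|\bar\G-(\X-\Z)\|_{2,1}\le2\eta B+20\kappa t+64\kappa t\le90\kappa t.
\]
Let $\|\mathbf M\|_\omega^2=\sum_{j,l}M_{jl}^2/\omega_l$ and $\set T=\hat{\set T}\cup\supp(\bar\G)$. In this norm, $\G_{\hat{\set T}}$ is a best approximation of $\G_{\set T}$ with at most $4s$ non-zero rows. Hence, by \eqref{eq:event},
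\[
\|\G_{\hat{\set T}}-\bar\G\|_{2,1}\le\sqrt\Omega\,\|\G_{\hat{\set T}}-\bar\G\|_\omega\le2\sqrt\Omega\,\|\G_{\set T}-\bar\G\|_\omega\le5\eta B\le15\kappa t.
\]
Together, the two estimates give $\|\tilde\Z-\X\|_{2,1}\le105\kappa t$.

\emph{Step 4: pruning and rounding.} The indicator vector of $\supp(\X)$ is feasible in line~\ref{st:prune} and has value at most $105\kappa t$. So the computed $\bv$ has value at most $106\kappa t$. We have $|\set J|\le2s$, and $1-v_j>1/2$ outside $\set J$. It follows that $\|\tilde\Z-\tilde\Z_{\set J}\|_{2,1}\le212\kappa t$ and
\[
\|\tilde\Z_{\set J}-\X\|_{2,1}\le317\kappa t\le t/4.
\]
Rounding moves each column by at most $\sqrt{2s}\,\rho/(8\sqrt s)\le\rho/4$. The new iterate therefore belongs to $\set G_{\rho/2}(\X)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\begin{proof}[Proof of (a)]
Every scale used by the algorithm satisfies $F(\rho)\le4F$, so Lemma~\ref{lem:contraction} applies. At most $L$ scales have $L\rho\ge1$. For the others, $F(\rho/2)\ge\sqrt2\,F(\rho)$. Since $m/F\ge CD$, the failure probabilities sum to at most $(L+C)e^{-cm/(4F)}\le e^{-cm/(8F)}$.

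Outside this event, induction from $\mathbf 0\in\set G_1(\X)$ shows that the last iterate lies in $\set G_\rho(\X)$ for some $\rho\le\eps/4$. After normalization, $\err(\hat\X)\le\eps/2$.
\end{proof}

\begin{proof}[Proof of (b)]
We regard the data of $\X$ as corrupted data of a nearby net point. Let $c\le1$ be the constant from (a), and put
\[
k_0=\frac{cm}{F\ln(e+\sigma^2)},\qquad\alpha=\frac{k_0}{4e(e+\sigma^2)mL}.
\]
As $LF\ge(1+\sigma^2)/\eps$, we have $\alpha\le\eps/4$ and $\ln(1/\alpha)\lesssim\ln(eLF)$. For each $\set T$ of size $s$, take the $L$-fold product of an $\alpha^2$-net of the unit sphere of $\R^{\set T}$. The union $\set M$ of these products can be chosen with
\[
\ln|\set M|\lesssim s\ln(en/s)+sL\ln(eLF).
\]
We require three events.
\begin{enumerate}
\item The conclusion of (a), with error $\eps/2$ and $k_0$ corruptions, holds for all $\X^0\in\set M$. This fails with probability at most $|\set M|e^{-cm/F}$.
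\item For each $\X^0\in\set M$, at most $k_0/4$ pairs $(i,l)$ satisfy $|\ip{\ba_i^{(l)}}{\x_l^0}|\le\alpha$. By the binomial tail bound, this fails with probability at most $|\set M|(4emL\alpha/k_0)^{k_0/4}=|\set M|e^{-cm/(4F)}$.
\item Every submatrix of $s$ columns of every $\A^{(l)}$ has operator norm at most $3\sqrt m$. Since $m\ge s$, Gaussian concentration bounds the failure probability by $L\binom nse^{-m/2}$.
\end{enumerate}
Under the assumption of (b), all three hold with probability at least $1-e^{-cm/(8F)}$.

Given $\X\in\set X_{s,L}$, choose $\set T\supset\supp(\X)$ of size $s$ and $\X^0\in\set M$ supported on $\set T$ with $\|\x_l-\x_l^0\|_2\le\alpha^2$ for all $l$. A bit of $\X$ can differ from the corresponding bit of $\X^0$ only if $|\ip{\ba_i^{(l)}}{\x_l^0}|\le\alpha$ or $|\ip{\ba_i^{(l)}}{\x_l-\x_l^0}|>\alpha$. By the third event, the latter holds for at most $9\alpha^2mL\le k_0/4$ pairs. Every $(k_0/2)$-corruption of the data of $\X$ is thus a $k_0$-corruption of the data of $\X^0$. The mean error is at most $\eps/2+\alpha^2\le\eps$. Decreasing $c$ gives the stated form.
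\end{proof}

To verify Remark~\ref{rem:upper}$(iii)$, consider a fresh slot and put $U=S(\hat\X)$ and $N=S(\X)-U$. A wrong prediction requires $|N|\ge|U|$. By \eqref{eq:second}, $\E[N^2\mid U]\lesssim L\eps+\eps^2U^2$. Since $L$ is odd, \eqref{eq:smallball} bounds the probability by a constant times $\min\{\eps\sqrt L,\sqrt\eps\}+\eps^2\lesssim1/F(\eps)$.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Put $r=s-1$, $\rho=4\eps\le1/2$ and $t=L\rho$. Draw a uniform $r$-subset $\set T$ of $\{2,\dots,n\}$. Then draw independent uniform vectors $\bv_l\in\{\pm r^{-1/2}\}^{\set T}$, and set
\[
\x_l=\sqrt{1-\rho^2}\,\e_1+\rho\bv_l.
\]

\emph{Information needed.} Fix any matrix $\Z$ and consider the event $\|\X-\Z\|_{2,1}\le L\rho/4$. If $\x_l$ and $\z_l$ differ in sign on a fraction $f_l$ of $\set T$, then $\|\x_l-\z_l\|_2\ge\rho\sqrt{f_l}\ge\rho f_l$. So at most a quarter of $rL$ independent signs may differ. By Hoeffding's inequality, the event has probability at most $e^{-rL/8}$.

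Two realizations with sets $\set T,\set T'$ are at distance at least $L\rho\sqrt{2|\set T\setminus\set T'|/r}$. The event therefore also forces $\set T$ to contain at least half of some fixed $r$-set. This has probability at most $2^r(r/(n-1))^{r/2}\le(4s/n)^{r/2}$. Combining the two bounds, the event has probability at most $e^{-c_2D}$ for an absolute $c_2>0$.

Let $\set I$ be the mutual information between $\X$ and the received data, given the matrices. Let $H_2$ be the binary entropy in nats, and let $q\ge1-c$ be the success probability of the decoder. For small $c$, Fano's inequality gives
\begin{align}\label{eq:fano}
\set I\ge qc_2D-H_2(q)\gtrsim D.
\end{align}

\emph{Information available.} Use the single-slot notation with $\Z=(\e_1,\dots,\e_1)$. Given $\mathbf g=(g_l)$ and $\X$, the variables $I_l=\ind{\Delta_l\ne0}$ are independent with means
\[
q_l=\Phi\bigl(-|g_l|\sqrt{1-\rho^2}/\rho\bigr)\le e^{-3g_l^2/(8\rho^2)},
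\]
where $\Phi$ is the standard Gaussian distribution function. These means do not depend on $\X$, and $\E q_l\le\E\sqrt{q_l}\lesssim\rho$. Put $U=\sum_lb_l$ and $N=S(\X)-U=-2\sum_lb_lI_l$. We use $H_2(u)\le2\sqrt u$.

(a) Given $g_l$, the bit of sensor $l$ has entropy $\E H_2(q_l)\lesssim\rho$. So $\set I\lesssim mL\rho$, and \eqref{eq:fano} gives the claim.

(b) The bound of (a) remains valid by data processing. For $\sigma>0$, comparison with the law of the data under $\Z$ also gives $\set I\le m\E N^2/(2\sigma^2)\lesssim mL\rho/\sigma^2$. Hence $m\gtrsim(1+\sigma^2)D/(L\eps)$. If $L$ is below an absolute constant, this implies $m\gtrsim sL$. For larger $L$, apply Theorem~\ref{thm:threshold}(b) with $\delta=1/2$, whose proof below is independent of this one. It covers noisy sums because a decoder can add the noise itself.

(c) The vote differs from $\sign U$ only if $|N|\ge|U|$. The fourth moment of a sum of independent variables satisfies
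\[
\E[N^4\mid\mathbf g]\lesssim\Bigl(\sum_lb_lq_l\Bigr)^4+\Bigl(\sum_lq_l\Bigr)^2+\sum_lq_l\lesssim Y^2,\qquad Y=\Bigl(\sum_lb_lq_l\Bigr)^2+\sum_l\sqrt{q_l}.
\]
The $q_l$ are independent of each other and of the signs, so \eqref{eq:second} gives $\E[Y\mid U]\lesssim t+\rho^2U^2$. By the inequalities of Markov and Jensen, and by \eqref{eq:smallball},
\[
\frac{\set I}m\le2\,\E\sqrt{\P[|N|\ge|U|\mid\mathbf g]}\lesssim\E\min\Bigl\{1,\frac Y{U^2}\Bigr\}\lesssim\frac{\min\{t,\sqrt t\}}{\sqrt L}+\rho^2\lesssim\frac1{F(\eps)}.
\]
Together with \eqref{eq:fano}, this proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

Put $D_1=(s-1)L$ and $D_2=s\ln(n/s)$, so that $m^*/2=D_1+D_2/\ln L$. Both parts use the following bound for deterministic $\X,\Z$ with unit columns:
\begin{align}\label{eq:anti}
\max_u\P[S(\X)-S(\Z)=u]\lesssim\bigl(1+\|\X-\Z\|_{2,1}\bigr)^{-1/2}.
\end{align}
To see it, put $q_l=\P[\Delta_l\ne0]\ge d_l/\pi$. The characteristic function of $\Delta_l/2$ at $\theta$ has modulus
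\[
|1-q_l+q_l\cos\theta|\le1-q_l(1-|\cos\theta|)\le\exp\bigl(-\tfrac12q_l\sin^2\theta\bigr).
\]
Multiplying over $l$ and applying Fourier inversion on $[-\pi,\pi]$ gives \eqref{eq:anti}.

\begin{proof}[Proof of (a)]
The unit sphere of $\R^s$ has a $(1/L)$-net with at most $(CL)^{s-1}$ points. Taking products over the columns and the union over all supports gives a set $\set M\subset\set X_{s,L}$ with
\[
|\set M|\le e^{D_2}(CL)^{D_1}\le C^mL^{m^*/2}.
\]
The decoder minimizes $Q(\Z)=\sum_i(y_i-S_i(\Z))^2$ over $\set M$.

Some $\Z^0\in\set M$ satisfies $\|\Z^0-\X\|_{2,1}\le1$. The variable $S(\X)-S(\Z^0)$ has second moment at most $2$ and fourth moment at most $C$. By Chebyshev's inequality, $Q(\Z^0)\le3m$ except with probability $C/m$.

If $\|\Z-\X\|_{2,1}>L^{1-\delta/4}$, then \eqref{eq:anti} gives
\[
\P[Q(\Z)\le3m]\le e^{3m}\bigl(\E e^{-(S(\X)-S(\Z))^2}\bigr)^m\le C^mL^{-(1-\delta/4)m/2}.
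\]
Since $m^*\le(1-\delta/2)m$, the sum of these probabilities over $\set M$ is at most $(CL^{-\delta/8})^m\le e^{-m}$ for $L\ge L_0$. As $m\ge L$, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
Additional measurements can be ignored, so we may take $m=\lfloor(1-\delta)m^*\rfloor\ge L$. We bound the average success probability under a prior, for which it suffices to treat deterministic decoders. Draw a uniform $s$-set $\set T$, and let $\x_l=\bv_l/\|\bv_l\|_2$ with $\bv_l$ independent and uniform on $[1,2]^{\set T}$. Let $\X'$ be an independent copy with support $\set T'$, and put $\zeta=\|\X-\X'\|_{2,1}$. We first show that
\begin{align}\label{eq:volume}
\P[\zeta\le u]\le e^{-(1-\delta/2)D_2}(Cu/L)^{D_1}\qquad\text{for }0<u\le L\sqrt\delta/2.
\end{align}

All non-zero entries are at least $1/(2\sqrt s)$, so $\zeta\ge L\sqrt{|\set T\setminus\set T'|/(2s)}$. Thus $\zeta\le u$ forces $|\set T\cap\set T'|\ge(1-\delta/2)s$. This has probability at most $2^s(s/n)^{(1-\delta/2)s}$.

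Now condition on $\set T$ and $\X'$. All values of $\x_l$ with $\|\x_l-\x_l'\|_2\le d$ lie within $2d$ of one unit vector in $\R^{\set T}$. The corresponding $\bv_l$ lie in a cylinder of length $4\sqrt s$ and radius $4d\sqrt s$, whose volume is at most $(Cd)^{s-1}$. If $\zeta\le u$, there are positive integers $k_l$ with sum at most $2L$ and $\|\x_l-\x_l'\|_2\le k_lu/L$. Counting them as in Lemma~\ref{lem:grid} bounds the conditional probability by $4^L(2Cu/L)^{D_1}$. This proves \eqref{eq:volume}.

Let $\set Y=\{\y\in\mathbb Z^m:\|\y\|_2^2\le4mL\}$. Comparing volumes gives $|\set Y|\le(CL)^{m/2}$. Each $y_i$ is a sum of $L$ independent signs, so $\E e^{y_i^2/(4L)}\le\sqrt2$ and $\P[\y\notin\set Y]\le e^{-m/2}$.

For fixed matrices, let $\mu_{\y}$ be the prior mass of the ensembles that produce $\y$ and are decoded with mean error at most $\eps_0$. The probability of success with data in $\set Y$ is $q=\E\sum_{\y\in\set Y}\mu_{\y}$. Two ensembles counted in the same $\mu_{\y}$ have equal data and distance at most $2\eps_0L$. By the Cauchy--Schwarz inequality and \eqref{eq:anti},
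\[
q^2\le|\set Y|\,\E\sum_{\y}\mu_{\y}^2\le(CL)^{m/2}\,\E\bigl[(1+\zeta)^{-m/2}\ind{\zeta\le2\eps_0L}\bigr].
\]
We will choose $\eps_0$ and $L_0$ such that $4\eps_0\le\sqrt\delta/2$, $4\eps_0L\ge1$ and $\delta L\ge1$. Split the expectation according to the smallest power of two $u\ge\max\{1,\zeta\}$. Then \eqref{eq:volume} gives
\[
q^2\le C^{m+D_1}e^{-(1-\delta/2)D_2}\sum_{\substack{u=1,2,4,\dots\\u\le4\eps_0L}}(u/L)^{D_1-m/2}.
\]
We have $D_1-m/2\ge\delta D_1-(1-\delta)D_2/\ln L$ and $1/L\le u/L\le1$. Each summand is therefore at most $(u/L)^{\delta D_1}e^{(1-\delta)D_2}$. Summing the geometric series and using $m\le m^*$, we obtain
\[
q^2\le2\bigl(C^3(4\eps_0)^\delta\bigr)^{D_1}\exp\Bigl(D_2\Bigl(\frac{2\ln C}{\ln L}-\frac\delta2\Bigr)\Bigr).
\]
Choose first $\eps_0$ small and then $L_0$ large, both in terms of $\delta$, so that $q\le e^{-D_1}$. The average success probability is then at most $e^{-D_1}+e^{-m/2}\le2e^{-L/2}$.
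\end{proof}

\section{Conclusion}\label{sec:conclusion}

A common support lets one-bit sensors share the cost of locating the non-zero entries. We have shown that superposition also lets them share the communication cost of accuracy. For Gaussian sensors, a fixed ensemble, small mean error $\eps$ and $L\ge\ln(en/s)$, the required number of received symbols is of order $F(\eps)D$ in both models, and a polynomial-time decoder attains it.

Several questions remain open. We have not shown that the logarithm in the uniform guarantee is necessary. We do not know whether the threshold $m^*$ can be reached in polynomial time, and the constants in Algorithm~\ref{alg} are neither optimized nor tested numerically. Finally, our model assumes synchronized sensors with equal gains. It would be useful to know whether the same rates hold for unknown channel gains, which \cite{GJ} allows.

\end{document}
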